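# The number of function values needed to prove that a system of convex inequalities is infeasible

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Lucidi proved that a derivative-free algorithm stops after finitely many iterations on every strictly feasible system of $C^2$ convex inequalities whose violation is radially unbounded. We study whether finite termination extends to the infeasible systems of the same class, and how many exact function values a correct verdict requires. In $n\ge4$ variables and without linear constraints, the worst-case number is exactly $(n+1)(n+2)/2$. Every infeasible system of the class is proved infeasible by its values at that many suitably chosen points, while fewer points never suffice for a strictly convex quadratic inequality. If known linear constraints of rank $n$ define a polyhedron with non-empty interior, the number falls to $n+2$. For the intermediate ranks we determine it up to two points. We also show that, for $n\ge3$ and no linear constraints, no stopping test based on the algorithm's own line searches detects all infeasible systems, whereas one additional evaluation per iteration is enough.

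**Keywords** Derivative-free methods · Convex inequality systems · Infeasibility certificates · Lower bounds

## 1 Introduction

This paper concerns systems of the form

$$\begin{cases} g(x)\le 0\\ Ax\le b,\end{cases}\tag{1}$$

in which $x\in\mathbb R^n$, the linear constraints are known (and possibly absent), and $g:\mathbb R^n\to\mathbb R^m$ has smooth convex components. The only information on $g$ comes from its exact values at points of $\mathcal D=\{x:Ax\le b\}$.

Liuzzi and Lucidi [6] apply to (1) the smoothing method of [7], called Algorithm DF. For convex systems with radially unbounded violation, they prove that it stops after finitely many iterations whenever $g<0$ at some point of $\mathcal D$ [6, Corollary 2]. On an infeasible system it runs forever. It is natural to seek a test that stops it in this case too. Such a test can be correct only if the sampled values are incompatible with every feasible system of the class. We call a sample set with this property a *certificate*.

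Our main result gives the size $\kappa(\mathcal D)$ of a smallest certificate for the worst infeasible system. Let $\rho=\operatorname{rank}A$ and $\ell=n-\rho$, and put

$$N_k=\binom{k+2}{2},\qquad N'_k=\begin{cases}2^k+1,&0\le k\le3,\\ N_k,&k\ge4.\end{cases}$$

Under Assumption 1 below, we prove that

$$\rho+N'_\ell\ \le\ \kappa(\mathcal D)\ \le\ \rho+N_\ell+\min\{\rho,1\}.\tag{2}$$

In particular, $\kappa(\mathbb R^n)=(n+1)(n+2)/2$ for $n\ge4$, whereas $\kappa(\mathcal D)=n+2$ when $\rho=n$. The lower bound already holds for the single inequality $1+\|x\|^2\le0$, however the samples are chosen. The upper bound holds for every infeasible system of the class. It asserts that a small certificate exists, and does not count the evaluations spent in finding it.

When subgradients are available, certificates with $n+1$ points follow from Helly's theorem; see Basu et al. [1]. The closest work on function values alone concerns bounded domains. Song et al. [10] bound a convex function from below on a box with $2n+1$ values, and cheaper sampling is studied in [4]. Larson et al. [5] show that the vertices of a simplex and one interior point give an underestimator that is finite at every point. The case $\rho=n$ of (2) rests on this known stencil. Its underestimator need not be bounded below on $\mathbb R^n$, and our contribution lies in the case $\ell>0$. Nearly quadratic lower bounds for minimizing nonsmooth convex functions on a ball were recently proved by Kerger [3] and Zhang et al. [11]. Those results measure the cost of searching within a family of functions, and do not bound the size of a certificate for a given one.

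Section 2 contains the definitions and two preliminary lemmas. The lower bound in (2) is proved in Sect. 3 (Proposition 1) and the upper bound in Sect. 4 (Propositions 2 and 3). In Sect. 5 we return to Algorithm DF (Propositions 4 and 5).

Throughout, $\Lambda=\ker A$, so that $\dim\Lambda=\ell$ and $\mathcal D+\Lambda=\mathcal D$. The rows $a_1^\top,\dots,a_J^\top$ of $A$ are nonzero. We write $t_\pm=\max\{\pm t,0\}$ and $f=\max\{0,g_1,\dots,g_m\}$. We shall use the identity

$$N_{k+j}=N_k+j(k+1)+\tbinom{j+1}{2}.\tag{3}$$

## 2 Definitions and assumptions

We work under the standing assumption of [6], together with convexity and full dimensionality.

**Assumption 1** The set $\mathcal D$ has non-empty interior, the functions $g_i$ are convex and $C^2$ on $\mathbb R^n$, and $f(x)\to+\infty$ as $\|x\|\to\infty$ in $\mathcal D$.

**Definition 1** A finite set $S\subset\mathcal D$ is a *certificate* for $g$ if every $\tilde g$ that satisfies Assumption 1 and agrees with $g$ on $S$ defines an infeasible system. The least size of a certificate is $\kappa(g)$. The supremum of $\kappa(g)$ over the infeasible systems satisfying Assumption 1 is $\kappa(\mathcal D)$.

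An algorithm that never gives a wrong verdict on this class makes at least $\kappa(g)$ evaluations in every run that declares $g$ infeasible.

Given a function $h$, a finite set $S$ and $p\in S$, let $\mathcal L_p$ be the set of affine functions $L$ with $L(p)=h(p)$ and $L\le h$ on $S$.

**Definition 2** Let $\emptyset\ne C\subseteq S\subset\mathcal D$, with $S$ finite. The pair $(S,C)$ *bounds $h$ by $\theta$* if $\max_{p\in C}L_p\ge\theta$ on $\mathcal D$ for every choice of $L_p\in\mathcal L_p$. It *bounds $h$* if this holds for some $\theta\in\mathbb R$. The points of $C$ are called *centers*.

In this case, taking supporting planes shows that every convex function on $\mathbb R^n$ agreeing with $h$ on $S$ is at least $\theta$ on $\mathcal D$. The following converse uses the standard regularized maximum.

**Lemma 1** *Let $h$ be differentiable and strictly convex. If $(S,S)$ does not bound $h$ by $0$, then some strongly convex $C^\infty$ function agrees with $h$ on $S$ and is negative at a point of $\mathcal D$.*

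*Proof* Take $\bar x\in\mathcal D$ and $L_p\in\mathcal L_p$ with $L_p(\bar x)<0$ for all $p$. Moving $L_p$ slightly towards the tangent plane of $h$ at $p$, we may assume that $L_p<h$ on $S\setminus\{p\}$. These strict inequalities persist for $G_p(x)=L_p(x)+\epsilon\|x-p\|^2$ with $\epsilon>0$ small. Let $\xi_p$ be independent random variables with an even $C^\infty$ density supported in $[-1,1]$. The function

$$\tilde h(x)=\mathbb E\max_{p\in S}\big(G_p(x)+\eta\xi_p\big)$$

is $C^\infty$ and strongly convex. For small $\eta>0$ it is negative at $\bar x$. Moreover, at $q\in S$ the maximum is always attained by $p=q$, so $\tilde h(q)=h(q)$. □

**Lemma 2** *Let $h$ be differentiable and strictly convex, and let $(S,C)$ bound $h$. Then*

(i) *no nonzero convex polynomial $Q$ of degree at most two satisfies $Q=0$ on $C$ and $Q\le0$ on $S$;*

(ii) *$|S|\ge n+2$ and $|C|\ge\ell+1$.*

*Proof* Point (i). For such a $Q$ and any $t>0$, the tangent plane of $h+tQ$ at $p\in C$ belongs to $\mathcal L_p$. Hence $h+tQ\ge\theta$ on $\mathcal D$ for all $t>0$, which gives $Q\ge0$ on $\mathcal D$. The convex set $\{x\in\mathcal D:Q(x)\le0\}$ therefore has empty interior. It contains $S$, so a nonzero affine function $\alpha$ vanishes on $S$. The same argument applied to $\pm\alpha$ gives $\alpha=0$ on $\mathcal D$, which is impossible.

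Point (ii). Any $n+1$ points lie on a sphere or a hyperplane, so (i) gives $|S|\ge n+2$. If $|C|\le\ell$, some nonzero $u\in\Lambda$ satisfies $\nabla h(p)^\top u\le0$ for all $p\in C$. Subtract $\epsilon u^\top(x-p)$ from the tangent plane at each center $p$. For small $\epsilon>0$ the results belong to $\mathcal L_p$, by strict convexity. They all tend to $-\infty$ along $u$, a contradiction. □

## 3 Quadratic perturbations and the lower bound

If there are few samples, some quadratic polynomial vanishes on all of them. Adding a multiple of it to a strictly convex quadratic produces a convex interpolant with singular Hessian. This interpolant may still be positive everywhere, so a dimension count is not enough. We shall see that a certificate must then contain many points with exactly equal values, and we count these points.

Let $F$ be a finite set. A point $p\in F$ *forces* a vector $u\ne0$ if $u$ is a nonnegative combination of the vectors $p-q$, $q\in F$. The set $F$ forces $u$ if one of its points does.

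Suppose that a quadratic polynomial $G$ with leading form $B$ is constant on $F$. Then $\nabla G(p)^\top(p-q)=B(p-q)$ for $p,q\in F$. Thus, if $B$ is positive on the nonzero differences of points of $F$,

$$p\text{ forces }u\quad\Longrightarrow\quad\nabla G(p)^\top u>0.\tag{4}$$

**Lemma 3** *Let $j\ge2$ and $\nu\ge j+1$. Consider a finite family of non-empty finite sets $F_i\subset\mathbb R^j$, each contained in a sphere. If every $u\ne0$ is forced by at least $\nu$ of them, then*

$$\sum_i(|F_i|-1)\ge j\nu+\tbinom{j+1}{2}.$$

*Proof* The unit vectors forced by $F_i$ form a closed set, which lies in a hyperplane unless $F_i$ affinely spans $\mathbb R^j$. By approximating $u$ with vectors outside these hyperplanes, we may discard the sets that do not span. Call $|F_i|-j-1$ the *excess* of a remaining set.

We claim that, if a subfamily has total excess less than $\binom j2$, then there is $u\neq0$ such that none of its members forces both $u$ and $-u$.

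Let $\mathcal B$ be the space of quadratic forms that agree with an affine function on each member of the subfamily. It contains $\|\cdot\|^2$, and $\dim\mathcal B>\binom{j+1}2-\binom j2=j$. Let $P$ be the open convex cone of forms in $\mathcal B$ that are positive on all nonzero differences within each member.

Suppose that all forms in $P$ are positive definite. Then $P$ is the set of all positive definite forms in $\mathcal B$. Its closure is a full-dimensional polyhedral cone containing no line, and so it has more than $j$ facets. The determinant vanishes on each facet, and hence on more than $j$ hyperplanes of $\mathcal B$. This is impossible for a nonzero polynomial of degree $j$. (This kind of argument is familiar from the study of polyhedral spectrahedra [8].)

Thus $P$ contains a form that is not positive definite. The segment joining it to $\|\cdot\|^2$ contains a singular positive semidefinite form $B\in P$. Take $0\ne u\in\ker B$. For each member $F_i$, let $G_i$ be a polynomial with leading form $B$ that vanishes on $F_i$. The number $\nabla G_i(p)^\top u$ does not depend on $p$, so (4) proves the claim.

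Now let $t\ge\nu$ be the number of remaining sets and $X$ their total excess. The sum to be estimated is at least $jt+X$.

- If $X<\binom j2$, the claim gives $t\ge2\nu$, and $2j\nu\ge j\nu+\binom{j+1}2$.
- If $X\ge\binom j2$ and $t>\nu$, then $jt+X\ge j\nu+j+\binom j2$, as required.
- If $t=\nu$, each set forces every $u\neq0$. The claim, applied to each set separately, gives $X\ge3\binom j2\ge\binom{j+1}2$. □

In the rest of this section $h$ is a strictly convex quadratic and $(S,C)$ bounds $h$. After a linear change of variables, $\nabla^2h=2I$. Write $x=y+z$ with $y\in\Lambda$ and $z\in\Lambda^\perp$. Let $\mathcal Q$ be the space spanned by the affine functions of $x$ and the quadratic forms in $y$, so that $\dim\mathcal Q=\rho+N_\ell$.

Suppose that

$$0\ne Q\in\mathcal Q,\qquad Q=0\text{ on }C,\qquad Q\le0\text{ on }S.\tag{5}$$

By Lemma 2, the least eigenvalue of $\nabla^2Q$ is negative. Scale $Q$ so that this eigenvalue is $-2$, and let $K\subseteq\Lambda$ be its eigenspace. Then $\psi=h+Q$ is convex, and its Hessian has kernel $K$. Its tangent plane at each center $p$ belongs to $\mathcal L_p$, so $\psi$ is bounded below on $\mathcal D$. Consequently $\psi=\psi\circ\pi$, where $\pi$ is the orthogonal projection onto $K^\perp$.

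We call the non-empty intersections of $S\cap\{Q=0\}$ with the cosets of $K$ *fibers*. On each fiber $h=\psi$ is constant, so each fiber lies on a sphere. Forcing by a center will refer to its fiber. Put

$$j=\dim K,\qquad k=\ell-j,\qquad C_u=\{\pi p:\ p\in C,\ p\text{ forces }u\}.$$

For the polyhedron $\pi\mathcal D\subseteq K^\perp$, the parameters $(\rho,\ell)$ become $(\rho,k)$.

**Lemma 4** *Let (5) hold and let $k\ge1$. Then*

(i) *for every nonzero $u\in K$, the pair $(\pi S,C_u)$ bounds the strictly convex quadratic $\psi|_{K^\perp}$ on $\pi\mathcal D$;*

(ii) *$|C|\ge\ell+k+1$.*

*Proof* Point (i). For each $w\in C_u$, choose any affine function $\bar L_w$ on $K^\perp$ with $\bar L_w(w)=\psi(w)$ and $\bar L_w\le\psi$ on $\pi S$. If the center $p$ forces $u$, let $L_p=\bar L_{\pi p}\circ\pi$. This function belongs to $\mathcal L_p$ and is constant along $u$.

If $p$ does not force $u$, Farkas' lemma gives a vector $d$ with $d^\top u<0$ and $d^\top(q-p)\le0$ for all $q$ in the fiber of $p$. The tangent plane of $\psi$ at $p$ equals $h$ on that fiber and is strictly below $h$ on the rest of $S$. Adding $\epsilon d^\top(x-p)$ to it, with $\epsilon>0$ small, gives an $L_p\in\mathcal L_p$ that tends to $-\infty$ along $u$.

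Apply the inequality $\max_{p\in C}L_p\ge\theta$ at $x+tu$, with $x\in\mathcal D$, and let $t\to\infty$. It follows that $C_u\neq\emptyset$ and $\max_{w\in C_u}\bar L_w(\pi x)\ge\theta$.

Point (ii). Choose a nonzero $u\in K$ orthogonal to $\nabla h(p)$ for $j-1$ of the centers. By (4), these centers force neither $u$ nor $-u$, and no center forces both. By (i) and Lemma 2, each of $\pm u$ is forced by at least $k+1$ centers. Hence $|C|\ge j-1+2(k+1)=\ell+k+1$. □

**Proposition 1** *If $(S,C)$ bounds a strictly convex quadratic on a polyhedron $\mathcal D$ with non-empty interior, then*

$$|S|\ge\rho+N'_\ell\qquad\text{and}\qquad|S|+|C|\ge\rho+N'_{\ell+1}.\tag{6}$$

*Proof* We use induction on $\ell$. Lemma 2 settles $\ell\le1$. Let $\ell\ge2$, so that $N'_\ell\le N_\ell$ and $N'_{\ell+1}\le N_\ell+\ell+2$.

*Case 1: $|S|>\rho+N_\ell$.* Both inequalities hold, since $|C|\ge\ell+1$.

*Case 2: $|S|=\rho+N_\ell$.* It suffices to exclude $|C|=\ell+1$, so assume this equality. For each $q\in S\setminus C$, choose a nonzero $Q_q\in\mathcal Q$ that vanishes on $S\setminus\{q\}$ and has $Q_q(q)\le0$. It satisfies (5), and Lemma 4(ii) shows that its space $K$ is all of $\Lambda$. Thus, after scaling, $h+Q_q$ does not depend on $y$. This means that

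$$Q_q(y+z)=-h(y)+\text{an affine function of }z.$$

All the $Q_q$ therefore lie in a space of dimension $\rho+2$. Moreover, $-Q_q$ is convex, so Lemma 2(i) gives $Q_q(q)\ne0$. Hence the $Q_q$ are linearly independent. Their number is $\rho+N_\ell-\ell-1\ge\rho+3$, a contradiction.

*Case 3: $|S|<\rho+N_\ell$.* Some nonzero $Q\in\mathcal Q$ vanishes on $S$. Both $Q$ and $-Q$ satisfy (5), and their spaces $K$ are orthogonal subspaces of $\Lambda$. We may therefore assume that $j\le k$.

The fibers partition $S$. Let $\nu$ be the minimum of $|C_u|$ over the nonzero $u\in K$. Every such $u$ is forced by at least $\nu$ fibers. By Lemmas 2 and 4 and the induction hypothesis,

$$|S|=|\pi S|+\sum_{F\text{ fiber}}(|F|-1),\qquad\nu\ge k+1,\qquad|\pi S|+\nu\ge\rho+N'_{k+1}.\tag{7}$$

If $j\ge2$, then Lemma 3 applies to the fibers, translated into $K$. Using $N'_{k+1}\ge N_{k+1}-1=N_k+k+1$ and (3), we obtain

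$$|S|\ge|\pi S|+\nu+(j-1)(k+1)+\tbinom{j+1}2\ge\rho+N_\ell,$$

contrary to the present case.

Hence $j=1$. At least $\nu$ fibers have two points, so (7) gives $|S|\ge\rho+N'_\ell$. In the present case this requires $\ell\in\{2,3\}$. Lemma 4(ii) gives $|C|\ge2\ell$, and $N'_\ell+2\ell=N'_{\ell+1}$ for these two values of $\ell$. □

Combining Proposition 1 with Lemma 1 gives the lower bound.

**Corollary 1** *Let $\mathcal D$ have non-empty interior, let $m=1$, and let $g$ be a strictly convex quadratic that is positive on $\mathcal D$. On any set of fewer than $\rho+N'_\ell$ points of $\mathcal D$, the function $g$ agrees with a strongly convex $C^\infty$ function that is negative somewhere in $\mathcal D$. Hence $\kappa(g)\ge\rho+N'_\ell$.*

**Remark 1** The exceptional values $N'_2=5$ and $N'_3=9$ cannot be increased in Corollary 1. Let $\mathcal D=\mathbb R^n$, $h=\|x\|^2$ and $S=\{-1,1\}^n\cup\{(2,\dots,2)\}$. If $p$ is a vertex of the cube and $L\in\mathcal L_p$ has gradient $s$, then

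$$p_is_i\ge0\ \text{ for all } i,\qquad\sum_{p_i=1}|s_i|\le3n+3\sum_{p_i=-1}|s_i|.$$

Given $x$, choose $R\in\{1,5,\dots,5^n\}$ such that no number $1-x_i$ lies in $(R,5R)$. Put $p_i=1$ if $1-x_i\le R$, and $p_i=-1$ otherwise. Then

$$L(x)-n=\sum_i|s_i|(p_ix_i-1)\ge3R\sum_{p_i=-1}|s_i|-R\sum_{p_i=1}|s_i|\ge-3n5^n.$$

By scaling, the $2^n+1$ points of $rS$ form a certificate for $1+\|x\|^2$ when $r>0$ is small.

## 4 Smooth approximation and the upper bound

The smoothing function of [6] will reduce a system to a single convex function. For such a function, we first construct a stable configuration with few centers in dimension $n-1$. We then gain the last dimension by splitting each center into two points with equal values.

Given a convex function $h$ on $\mathbb R^k$, a finite set $T$, a point $p$ and a level $\theta$, let

$$V_p=\{(s,\tau)\ne0:\ \tau\ge0,\ \ s^\top(q-p)\le\tau(h(q)-h(p))\ \text{ for all }q\in T\}.$$

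We say that $p$ *covers* $(x,\xi)\in\mathbb R^k\times[0,\infty)$ if

$$\Phi:=s^\top(x-\xi p)+\tau\xi\,(h(p)-\theta)>0\qquad\text{for all }(s,\tau)\in V_p.$$

Here $\xi=1$ corresponds to a point and $\xi=0$ to a direction. Covering is preserved when $T$ is enlarged or $\theta$ is lowered.

**Definition 3** A *frame for $h$ at level $\theta$* consists of a set $T$ of $N_k$ points, a point $p_0\notin T$ in the interior of $\operatorname{conv}T$, and a set $C\subseteq T\cup\{p_0\}$ of $k+1$ points including $p_0$, such that every nonzero $(x,\xi)$ is covered by a point of $C$.

We shall use the following *stability principle*. If the coefficients of a finite homogeneous system of weak linear inequalities converge, then its unit solutions are eventually arbitrarily close to unit solutions of the limit system. By compactness of the unit spheres, a covering property such as the one above holds with a uniform positive margin. It therefore survives small changes in the coefficients.

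**Lemma 5** *For each $k\ge1$ there is a constant $M_k$ with the following property. Let $h$ be convex, differentiable and radially unbounded on $\mathbb R^k$. Suppose that $h$ is $C^2$ near a point $c$, with $\nabla h(c)\ne0$ and $\nabla^2h(c)$ positive definite. Then $h$ has a frame at level*

$$h(c)-M_k\|\nabla h(c)\|\operatorname{diam}\{x:h(x)\le h(c)\}.$$

*Proof* Fix $\lambda\in(\min h,h(c))$, and let $v$ minimize $\nabla h(c)^\top x$ subject to $h(x)\le\lambda$. Then $\nabla h(v)$ is a negative multiple of $\nabla h(c)$, and

$$\gamma:=\nabla h(c)^\top(c-v)\ge h(c)-h(v)>0.$$

Replace $h$ by $(h-h(c))/\gamma$. Choose affine coordinates $x=(y,t)\in\mathbb R^{k-1}\times\mathbb R$ in which $c=0$, $v=(0,1)$ and

$$h(y,t)=-t+\|y\|^2+o(\|y\|^2+|t|).\tag{8}$$

Now $h(v)=-\omega$ with $0<\omega\le1$, and $\nabla h(v)$ is a positive multiple of $(0,1)$. It suffices to construct a frame at level $-M$, with $M\ge1$ depending only on $k$. We use induction on $k$.

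For $k=1$, take $T=\{-r,1-r,1\}$, $p_0=0$ and $C=\{0,1\}$, with $r>0$ small. We have $s>0$ on $V_1$, and $-2\tau\le s\le-\omega\tau$ on $V_0$. With $M=3$, the point $1$ covers $(t,\xi)$ when $t>\xi$, and the point $0$ covers the remaining nonzero pairs.

Let $k\ge2$. Fix a frame $(T',p_0,C')$ for $\|y\|^2$ on $\mathbb R^{k-1}$, at any level, and denote its cones by $V'_p$.

*Step 1: a small curved copy of the frame.* Fix $R>\max_{q\in T'}\|q\|^2$. For $\beta\in(0,1)$ and $r>0$, put

$$w_q=\beta\|q\|^2\ \ (q\in T'),\qquad w_{p_0}=\beta R,\qquad x_q=(rq,r^2w_q).$$

Start with $T=\{x_q:q\in T'\}\cup\{v\}$. For $p\in C'$, represent $(s,\tau)\in V_{x_p}$ by $z=(\sigma,\zeta,\tau)$, where $s=(r\sigma,\zeta)$. As $r\to0$, the inequality for $v$ tends to $\zeta\le-\omega\tau$. By (8), the other inequalities, divided by $r^2$, tend to

$$\sigma^\top(q-p)\le\tau(\|q\|^2-\|p\|^2)-(\zeta+\tau)(w_q-w_p),\qquad q\in T'.\tag{9}$$

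Let $W_p$ be the set of nonzero solutions of (9) with $\zeta\le0\le\tau$. It does not depend on $h$.

If $p\ne p_0$ and $z\in W_p$, then $(\sigma,(1-\beta)\tau-\beta\zeta)\in V'_p$.

On $W_{p_0}$ we have $\tau>0$. Indeed, $\tau=0$ would give $\sigma^\top(q-p_0)\le\beta\zeta(R-\|q\|^2)\le0$ for all $q\in T'$. Since $p_0$ is interior to $\operatorname{conv}T'$, this implies $\sigma=0$ and then $\zeta=0$. On $W_{p_0}$ we also have

$$\sigma^\top(q-p_0)\le\tau(\|q\|^2-\|p_0\|^2+\beta R),\qquad q\in T',$$

and this system tends to that of $V'_{p_0}$ as $\beta\to0$.

The fixed frame covers all directions. By stability, we can thus fix $\beta$ so that, for every unit $e\in\mathbb R^{k-1}$, some $p\in C'$ has $\sigma^\top e>0$ on $W_p$. Applying stability again, now as $r\to0$, we obtain $\delta\in(0,1]$, depending only on $k$, and positive numbers $\epsilon_r\to0$ such that, for small $r$:

(a) for each unit $e$, some $p\in C'$ has $\sigma^\top e\ge\delta$ and $\zeta\le\epsilon_r$ for all elements of $V_{x_p}$ with $\|z\|=1$;

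(b) $\tau\ge\delta$ and $\zeta\le-\omega\delta$ for all elements of $V_{x_{p_0}}$ with $\|z\|=1$.

By (b), $V_{x_{p_0}}$ has no element with $\tau=0$. Hence $x_{p_0}$ is interior to $\operatorname{conv}T$.

*Step 2: the pairs covered by the copy.* Let $M=7/\delta^2$, and consider a nonzero pair $((y,t),\xi)$. For $\|z\|=1$, both $s^\top x_p$ and $h(x_p)$ are $O(r^2)$. Thus, for small $r$,

$$\Phi\ge r\sigma^\top y+\zeta t+\xi(M\tau-1).$$

By (a), some $x_p$ with $p\in C'$ covers the pair unless

$$\delta r\|y\|\le t_++\epsilon_rt_-+\xi.\tag{10}$$

Suppose that (10) holds and $t\le2\xi$. Then $(t_-,\xi)\ne0$, and (b) gives, at $x_{p_0}$,

$$\Phi\ge(\omega\delta-\epsilon_r/\delta)\,t_-+(M\delta-3-3/\delta)\,\xi.$$

This is positive once $\epsilon_r<\omega\delta^2$. Fix a sufficiently small $r$.

*Step 3: the remaining pairs.* These satisfy (10) and $t>2\xi$. Hence $t-\xi>0$ and $\delta r\|y\|\le3(t-\xi)$. Let $y_1,\dots,y_k$ be the vertices of a simplex in $\mathbb R^{k-1}$ whose interior contains the closed ball of radius $3/(\delta r)$ about the origin. The vectors $d_i=(y_i,1)$ form a basis, and $x-\xi v$ has positive coordinates in this basis.

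Add to $T$ the $k$ points $v-\eta d_i$, with $\eta>0$ so small that $h(v-\eta d_i)<h(v)$. On $V_v$ the numbers $s^\top d_i$ are then nonnegative and not all zero. Since $h(v)+M\ge0$, the point $v$ covers all the remaining pairs.

We have $|T|=N_{k-1}+k+1=N_k$. The interior point is $x_{p_0}$, and the $k+1$ centers are $v$ and the $x_p$, $p\in C'$. □

**Proposition 2** *Let $h$ be convex, $C^2$ and radially unbounded on $\mathbb R^n$, and let $\theta<\min h$. There is a set $S$ of at most $N_n$ points such that $(S,S)$ bounds $h$ by $\theta$ on $\mathbb R^n$.*

*Proof* For $n=1$, take a minimizer $c$ and the points $c\pm r$. These give the bound $2h(c)-\max h(c\pm r)$, which suffices for small $r$.

Let $n\ge2$. Since $h$ grows at least linearly, all sufficiently small vectors are gradients of $h$ at points of a fixed bounded set. By Sard's theorem applied to $\nabla h$, this set contains points $c$ with positive definite Hessian and arbitrarily small nonzero gradient.

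For such a point, take orthonormal coordinates $x=(y,t)$ with $\partial_th(c)=0$, and let $\bar h(y)=\min_th(y,t)$. This function is convex and radially unbounded. It is differentiable, since a smooth function touches it from above at each point. By the implicit function theorem it is $C^2$ near the projection of $c$. There its value and gradient norm equal those of $h$ at $c$, and its Hessian is a positive definite Schur complement. Its level sets are projections of those of $h$. Hence, if $\nabla h(c)$ is small enough, Lemma 5 gives a frame $(T,p_0,C)$ for $\bar h$ at level $\theta$.

Lift each $q\in T\cup\{p_0\}$ to $\hat q=(q,t_q)$ with $h(\hat q)=\bar h(q)$. We may assume that the lifted points affinely span $\mathbb R^n$. If they do not, take $q\in T\setminus C$. Since $p_0$ is interior, the points of $T\cup\{p_0\}$ other than $q$ affinely span $\mathbb R^{n-1}$. An arbitrarily small change of $t_q$ therefore makes the lifted points span. We then replace the value $\bar h(q)$ by $h(\hat q)$, which preserves the covering property by stability.

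For each center $p$, the number $t_p$ minimizes $h(p,\cdot)$. Given $\eta>0$, we can therefore replace $\hat p$ by two points $p^\pm=(p,t_p^\pm)$ with

$$t_p^-<t_p^+,\qquad|t_p^\pm-t_p|\le\eta,\qquad h(p^-)=h(p^+).$$

The resulting set $S$ has $N_{n-1}+1+n=N_n$ points.

Suppose that it fails for a sequence $\eta\to0$. For each such $\eta$ there are a point $(y,t)$ and functions $L_p^\pm\in\mathcal L_{p^\pm}$, $p\in C$, all smaller than $\theta$ at $(y,t)$. Along a subsequence, $(y,1)/\|(y,1)\|$ tends to some $(\bar y,\xi)$. Fix a center $p$ that covers this pair.

Let $z^\pm=(s^\pm,\zeta^\pm,\tau^\pm)$ be the vectors $(\nabla L_p^\pm,1)$ normalized to unit length. Then

$$(s^\pm)^\top(y-p)+\zeta^\pm(t-t_p^\pm)+\tau^\pm(h(p^\pm)-\theta)<0.\tag{11}$$

The equality $h(p^-)=h(p^+)$ gives $\zeta^-\le0\le\zeta^+$. Some convex combination of $z^-$ and $z^+$ therefore has the form $(s,0,\tau)$. In the same combination of (11), the variable $t$ cancels, leaving

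$$s^\top(y-p)+\tau(\bar h(p)-\theta)\le o(1).\tag{12}$$

Pass to a subsequence along which $z^\pm$ and the weights converge. The limits of $z^\pm$ are unit vectors in the convex cone

$$\tau\ge0,\qquad s^\top(q-p)+\zeta(t_q-t_p)\le\tau(\bar h(q)-\bar h(p)),\quad q\in T\cup\{p_0\}.$$

This cone contains no line, because the lifted points affinely span $\mathbb R^n$. Hence the limit of $(s,0,\tau)$ is nonzero, and the limit of $(s,\tau)$ belongs to $V_p$. Dividing (12) by $\|(y,1)\|$ and passing to the limit contradicts the fact that $p$ covers $(\bar y,\xi)$. □

**Proposition 3** *Every infeasible system satisfying Assumption 1 has a certificate with at most $\rho+N_\ell+\min\{\rho,1\}$ points.*

*Proof* Following [2, 6], let

$$f(x;\mu)=\mu\ln\Big(1+\sum_{i=1}^m\exp(g_i(x)/\mu)\Big).$$

This function is convex and $C^2$, and $f\le f(\cdot;\mu)\le f+\mu\ln(m+1)$. Choose $\mu>0$ and $\theta$ with $\mu\ln(m+1)<\theta<\min_{\mathcal D}f$, and put $h=f(\cdot;\mu)$.

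If a convex system $\tilde g$ agrees with $g$ on $S$, its smoothing function $\tilde h$ is convex and agrees with $h$ on $S$. It suffices to choose $S$ so that this implies $\tilde h\ge\theta$ on $\mathcal D$. For $\rho=0$, Proposition 2 does so.

Let $\rho\ge1$ and $\epsilon>0$. Since $h$ grows at least linearly on $\mathcal D$, the function $h(x)-\epsilon\sum_j\ln(b_j-a_j^\top x)$ has a minimizer $c$ in the interior of $\mathcal D$. With $\lambda_j=\epsilon/(b_j-a_j^\top c)$, we have $\nabla h(c)=-A^\top\lambda$. In particular, $c$ minimizes $h$ on $c+\Lambda$.

For $x\in\mathcal D$, let $z$ be the projection of $x-c$ onto $\Lambda^\perp$, and let $\Delta=\lambda^\top(b-Ax)\ge0$. Since $\lambda>0$ and $A$ is injective on $\Lambda^\perp$, there is $R>0$, independent of $x$, such that

$$\nabla h(c)^\top z=\Delta-J\epsilon,\qquad\|z\|\le R(\Delta+\epsilon).\tag{13}$$

Let $e_0,\dots,e_\rho$ positively span $\Lambda^\perp$, and take $r>0$ small. Let $S$ consist of the points $c+re_i$ and of at most $N_\ell$ points of $c+\Lambda$ that bound $h$ by $h(c)-r^2$ on $c+\Lambda$. These exist by Proposition 2; if $\ell=0$, take $c$ itself.

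The convex function $\varphi(z)=\inf_{y\in\Lambda}\tilde h(c+y+z)$ on $\Lambda^\perp$ is nowhere $+\infty$ and has $\varphi(0)\ge h(c)-r^2$. It is therefore finite and has a subgradient $s\in\Lambda^\perp$ at $0$. The inequalities

$$r\,s^\top e_i\le h(c+re_i)-h(c)+r^2$$

give $\|s-\nabla h(c)\|=O(r)$, uniformly in $\tilde h$. When this norm is at most $1/R$, (13) yields

$$\tilde h(x)\ge\varphi(0)+s^\top z\ge h(c)-r^2-(J+1)\epsilon\qquad\text{for all }x\in\mathcal D.$$

Since $h(c)\ge\min_{\mathcal D}f>\theta$, it remains to choose first $\epsilon$ and then $r$ sufficiently small. □

Corollary 1 and Proposition 3 together give the main result.

**Corollary 2** *Under Assumption 1, the bounds (2) hold. In particular, $\kappa(\mathbb R^n)=(n+1)(n+2)/2$ for $n\ge4$, and $\kappa(\mathcal D)=n+2$ whenever $\operatorname{rank}A=n$.*

## 5 DF Algorithm and termination properties

Algorithm DF performs line searches on $f(\cdot;\mu_k)$ along directions taken from a finite set $D$ [6, Assumption 4]. It accepts a step only if this function decreases, and it stops when $g(x_k)\le0$. We consider the version that evaluates $g$ only at the starting point and in these line searches.

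If $m=1$ and $x_0$ is the unique minimizer of $g$, no step is accepted. All samples then lie on the lines $x_0+\mathbb Rd$, $d\in D$. The next result shows that these samples may never contain a certificate, however long the run and however large the set $D$.

**Proposition 4** *Let $n\ge3$, $\mathcal D=\mathbb R^n$ and $x_0\in\mathbb R^n$, and let $D$ be a finite set of nonzero vectors. There is a positive strictly convex quadratic $g$, minimized at $x_0$, that has no certificate contained in $E=\bigcup_{d\in D}(x_0+\mathbb Rd)$. Consequently, no correct stopping test based on its samples makes Algorithm DF stop on this system.*

*Proof* We may assume that $x_0=0$ and that no two elements of $D$ are parallel. Choose a unit vector $u$ outside every subspace spanned by at most two elements of $D$. The orthogonal projection $\pi$ onto $u^\perp$ is then injective on $E$.

Choose an even function $\chi$ on $u^\perp$, homogeneous of degree two and smooth away from the origin, with $\chi(\pi d)=(u^\top d)^2$ for $d\in D$. Its gradient is Lipschitz continuous. Thus $\psi(y)=1+\|y\|^2+\epsilon\chi(y)$ is strictly convex for small $\epsilon>0$. On $E$, the function $\psi\circ\pi$ agrees with

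$$g(x)=1+\|\pi x\|^2+\epsilon(u^\top x)^2.$$

Let $S\subset E$ be finite. The tangent plane of $\psi\circ\pi$ at $p\in S$ is constant along $u$ and strictly below $g$ on $S\setminus\{p\}$. Subtracting a small positive multiple of $u^\top(x-p)$ gives an element of $\mathcal L_p$ that tends to $-\infty$ along $u$. Hence $(S,S)$ does not bound $g$, and Lemma 1 shows that $S$ is not a certificate. □

Additional sampling removes this obstruction. Let $q_1,q_2,\dots$ be dense in $\mathcal D$, and put $S_k=\{q_1,\dots,q_k\}$. At iteration $k\ge1$ of Algorithm DF, also evaluate $g(q_k)$, and declare infeasibility if $(S_k,S_k)$ bounds $f$ by $1/k$. This test is a finite computation. It asks whether $\mathcal D$ is covered by the polyhedra

$$\{x:L(x)\ge1/k\ \text{ for all }L\in\mathcal L_p\},\qquad p\in S_k.$$

**Proposition 5** *Under Assumption 1, the modified algorithm stops with the correct verdict on every infeasible system and on every system with $g<0$ somewhere in $\mathcal D$.*

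*Proof* The new test is correct because $f$ is convex. It does not change the iterates, so the strictly feasible case is [6, Corollary 2].

Suppose that the system is infeasible and that the test always fails. Then there are points $z_k\in\mathcal D$ and convex functions $f_k=\max_{p\in S_k}L_p$ that agree with $f$ on $S_k$ and satisfy $f_k(z_k)<1/k$. Finite convex functions that converge pointwise on a dense subset of an open convex set converge locally uniformly on that set [9, Theorem 10.8]. Hence $f_k\to f$ locally uniformly in the interior of $\mathcal D$. Fix an interior point $w$.

If a subsequence of $\{z_k\}$ tends to $\bar z$, convexity gives $f((1-t)\bar z+tw)\le tf(w)$ for $0<t<1$. Thus $f(\bar z)=0$, contrary to infeasibility.

Otherwise $\|z_k\|\to\infty$, and along a subsequence $(z_k-w)/\|z_k-w\|\to u$. The ray $\{w+tu:t\ge0\}$ lies in the interior of $\mathcal D$, and convexity gives $f\le f(w)$ on it. This contradicts radial unboundedness. □

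## 6 Conclusions

Under Assumption 1, the finite termination result of [6] extends to infeasible systems, although in general this requires samples outside the line searches of Algorithm DF. Without linear constraints and for $n\ge4$, every correct method needs $(n+1)(n+2)/2$ values even to reject $1+\|x\|^2\le0$, and no system of the class requires a larger certificate. The quadratic term is due to the lines contained in $\mathcal D$ and disappears when the linear constraints have rank $n$.

The bounds (2) do not coincide in every case. They differ by one point when $\rho=0$ and $n\in\{2,3\}$. When $0<\rho<n$, they differ by two points if $\ell\in\{2,3\}$ and by one point otherwise. We have not closed these gaps.

## References

1. Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R., Weltge, S.: Optimality certificates for convex minimization and Helly numbers. Oper. Res. Lett. **45**, 671–674 (2017)
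2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
4. Khan, K., Bonhoff, F.: Evaluating lower bounds in global optimization via cheaper sampling of convex relaxations. AIChE Annual Meeting, paper 206c (2023)
5. Larson, J., Leyffer, S., Palkar, P., Wild, S.M.: A method for convex black-box integer global optimization. J. Global Optim. **80**, 439–477 (2021)
6. Liuzzi, G., Lucidi, S.: A derivative-free algorithm for systems of nonlinear inequalities. Optim. Lett. (2008). DOI 10.1007/s11590-008-0078-5
7. Liuzzi, G., Lucidi, S., Sciandrone, M.: A derivative-free algorithm for linearly constrained finite minimax problems. SIAM J. Optim. **16**, 1054–1075 (2006)
8. Ramana, M.V.: Polyhedra, spectrahedra, and semidefinite programming. In: Topics in Semidefinite and Interior-Point Methods. Fields Inst. Commun. **18**, 27–38 (1998)
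9. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
10. Song, Y., Cao, H., Mehta, C., Khan, K.A.: Bounding convex relaxations of process models from below by tractable black-box sampling. Comput. Chem. Eng. **153**, 107413 (2021)
11. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
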